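\documentclass[3p,11pt]{elsarticle}

\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\Iup}{I_{\text{up}}}
\newcommand{\Ilow}{I_{\text{low}}}

\begin{document}

\begin{frontmatter}

\title{Sparse Kernel Logistic Regression: a counting-free convergence proof for the second-order decomposition training algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sequential Minimal Optimization (SMO) trains kernel classifiers by updating two dual variables at a time. Consolo, Manno and Amaldi recently designed a second-order SMO-type algorithm for sparse binary kernel logistic regression and showed that it converges to the optimal solution. The difficulty in results of this kind is that the bounds on the variables may cut the steps arbitrarily short. Both their proof and the simplest one we know for Support Vector Machines, due to L\'opez and Dorronsoro, handle such steps by a combinatorial argument. In this work, we prove the same convergence result, under the same assumption, with no counting and no distinction between truncated and full steps. We show that, if the algorithm failed to converge, the greedy choice of the first working set index would force some repeatedly selected pair to violate the optimality conditions at all late iterations. This is impossible, because a pair is never violating right after it has been optimized. The complete proof takes about one page.
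\end{abstract}

\end{frontmatter}

\section{Introduction}

Kernel Logistic Regression (KLR) is a nonlinear classification method which returns class membership probabilities along with the predicted labels. As for Support Vector Machines (SVMs), its dual training problem has one variable per data point and a single linear equality constraint. It is therefore well suited to Sequential Minimal Optimization (SMO), which optimizes two variables per iteration (see e.g., \cite{platt,keerthi}).

In \cite{cma} Consolo, Manno and Amaldi introduce a KLR formulation which yields sparse models, and solve a bounded version of its dual by an SMO-type algorithm with a second-order working set selection in the spirit of \cite{fan}. Their main theoretical result \cite[Proposition 2]{cma} is that the iterates converge to the optimal solution whenever the kernel matrix is positive semidefinite.

Without bounds on the variables the proof would be routine, since a large violation of the optimality conditions would always give a large decrease in the objective function. With bounds, a step may be \emph{clipped} after an arbitrarily short distance, and a variable may leave a bound and return to it many times (see the discussion in \cite[Section 3.1]{ramesh}).

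In this work, we give a short and self-contained proof in which clipped steps need no separate treatment. It rests on a feature of the algorithm which the analysis in \cite{cma} discards at an early stage: the first index of the working set is an exact maximizer.

Section \ref{sec:back} recalls the training problem and reviews earlier convergence proofs. Section \ref{sec:dec} describes the algorithm, states the convergence result and compares our argument with the previous ones. Some concluding remarks follow in Section \ref{sec:conclusion}. The whole proof is given in \ref{app:proof}.

\section{Sparse binary KLR and previous works on SMO convergence}\label{sec:back}

We first fix the notation, and then summarize the available proof techniques.

\subsection{Bounded dual formulation}

Let $I=\{1,\ldots,N\}$ index the data points, let $y_s\in\{-1,1\}$ be their labels, and let $K$ be the symmetric $N\times N$ kernel matrix. Given $C>0$, $\lambda\in\mathbb{R}$ and $0<\gamma<C/2$, the training problem of \cite{cma} is
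\begin{subequations}\label{eq:P}
\begin{align}
\min_{\al}\quad & f(\al)=\frac12\sum_{r\in I}\sum_{s\in I}y_ry_s\alpha_r\alpha_sK_{rs}+C\sum_{s\in I}G\Big(\frac{\alpha_s}{C}\Big)-\lambda\sum_{s\in I}\alpha_s\\
\text{s.t.}\quad & \sum_{s\in I}y_s\alpha_s=0,\\
& \gamma\le\alpha_s\le C-\gamma\qquad\forall s\in I,
\end{align}
\end{subequations}
where $G(\delta)=\delta\log\delta+(1-\delta)\log(1-\delta)$. The feasible set $\mathcal F$, assumed to be nonempty, is convex and compact, and $f$ is smooth in a neighborhood of it.

The Hessian $\nabla^2f(\al)$ is the sum of the matrix $(y_ry_sK_{rs})$ and of the diagonal matrix with entries $C/(\alpha_s(C-\alpha_s))\ge 4/C$. When $K$ is positive semidefinite, as we assume throughout, its eigenvalues are thus at least $4/C$. In particular, $f$ is strictly convex and \eqref{eq:P} has a unique optimal solution $\al^*$.

\subsection{Previous work on the convergence of SMO}

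In \cite{kg} Keerthi and Gilbert prove, for SVMs, that SMO stops after finitely many iterations if each selected pair violates the optimality conditions by more than a fixed tolerance. Their proof is completed in \cite{tn}. They observe that in an infinite run the steplengths would be summable, so that the iterates would converge, and they examine the pairs selected infinitely often. Since any sufficiently violating pair is allowed, a detailed study of how these pairs behave at the bounds is then required.

In \cite{lin1,lin2} Lin establishes asymptotic convergence by a counting argument on the variables at their bounds. In \cite{chen} this approach is extended to every rule which selects a pair whose violation is at least a fixed fraction of the largest one. The second-order rule is shown to have this property in \cite{fan}. The proof in \cite{cma} transfers this analysis to the nonquadratic problem \eqref{eq:P}.

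The simplest earlier proof we are aware of is due to L\'opez and Dorronsoro \cite{ld} and concerns the quadratic SVM problems (see also the account in \cite[Section 3.3]{tad}). The authors estimate the decrease produced by an unclipped step and bound the number of consecutive clipped steps. They then extract a convergent sub-sequence of unclipped iterations and verify that its limit is optimal. A count of the same nature appears in the analysis of the pairwise Frank--Wolfe method in \cite{lj}. Convergence rates for quadratic objective functions are derived in \cite{ls}.

\section{A counting-free analysis of the decomposition method}\label{sec:dec}

\subsection{The second-order SMO-type algorithm}\label{subsec:smo}

We say that an index $s$ is \emph{raised} when $y_s\alpha_s$ increases, and \emph{lowered} when $y_s\alpha_s$ decreases. At a feasible point $\al$, the indices that the bounds allow to be raised and lowered form, respectively, the sets
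\begin{align*}
\Iup(\al)&=\{s:\ y_s=1,\ \alpha_s<C-\gamma\}\cup\{s:\ y_s=-1,\ \alpha_s>\gamma\},\\
\Ilow(\al)&=\{s:\ y_s=1,\ \alpha_s>\gamma\}\cup\{s:\ y_s=-1,\ \alpha_s<C-\gamma\}.
\end{align*}
Let
\[
h_s(\al)=-y_s\nabla f(\al)_s\qquad\text{and}\qquad v_{ij}(\al)=h_i(\al)-h_j(\al).
\]
For $i\ne j$, the direction $\bm d^{ij}=y_i\bm e_i-y_j\bm e_j$, where $\bm e_s$ is the $s$-th unit vector, raises $i$, lowers $j$ and preserves the equality constraint. The first derivative of $f$ along it is $-v_{ij}(\al)$, and the second one is
\[
q_{ij}(\al)=K_{ii}+K_{jj}-2K_{ij}+\frac{C}{\alpha_i(C-\alpha_i)}+\frac{C}{\alpha_j(C-\alpha_j)}.
\]
By the eigenvalue bound and the compactness of $\mathcal F$, there is a constant $L$ such that
\begin{equation}\label{eq:q}
8/C\le q_{ij}(\al)\le L\qquad\text{for all } i\neq j \text{ and } \al\in\mathcal F.
\end{equation}

The ordered pair $(i,j)$ is \emph{violating} at $\al$ if $i\in\Iup(\al)$, $j\in\Ilow(\al)$ and $v_{ij}(\al)>0$, that is, if $\bm d^{ij}$ is a feasible descent direction. The algorithm of \cite{cma} can be written as follows, with ties broken arbitrarily.\footnote{In \cite{cma} the criterion of step 1 is also displayed in expanded form, where the term $\lambda y_i$ has the opposite sign. We follow the definition through the gradient, which is the one used in the convergence analysis of \cite{cma}.}

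\bigskip
\noindent\textbf{SMO Algorithm}
\medskip
\hrule
\medskip
\noindent Start from any $\al^0\in\mathcal F$. For $k=0,1,\ldots$, as long as some pair is violating at $\al^k$:
\begin{itemize}
\item[1)] Choose $i_k$ maximizing $h_s(\al^k)$ over $s\in\Iup(\al^k)$.
\item[2)] Choose $j_k$ maximizing $v_{i_ks}(\al^k)^2/q_{i_ks}(\al^k)$ over the $s\in\Ilow(\al^k)$ with $v_{i_ks}(\al^k)>0$.
\item[3)] Let $t_k$ minimize $\phi_k(t)=f(\al^k+t\bm d^{i_kj_k})$ subject to $\al^k+t\bm d^{i_kj_k}\in\mathcal F$, and set $\al^{k+1}=\al^k+t_k\bm d^{i_kj_k}$.
\end{itemize}
\hrule
\bigskip

We write $v_k=v_{i_kj_k}(\al^k)>0$ for the violation of the selected pair. Since $\phi_k$ is convex and $\bm d^{i_kj_k}$ is a feasible descent direction, we have $0<t_k\le C$ and $f(\al^{k+1})<f(\al^k)$. Thus iteration $k$ raises $i_k$ and lowers $j_k$. Moreover,
\begin{equation}\label{eq:after}
(i_k,j_k)\ \text{is not violating at}\ \al^{k+1},
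\end{equation}
for otherwise a slightly longer step would be feasible and better than $t_k$.

We can now state the result, whose proof is reported in \ref{app:proof}.

\begin{proposition}\label{pr:main}
Let $K$ be positive semidefinite. Every infinite sequence $\{\al^k\}$ produced by SMO Algorithm, from any feasible starting point, converges to the unique optimal solution $\al^*$ of \eqref{eq:P}.
\end{proposition}

\subsection{Differences with respect to previous proofs}

The optimality gap is at most a constant times $v_k$ (Lemma \ref{le:gap}). This part is standard: it combines the comparison between first and second-order selection of \cite{fan} with the usual convexity bound on the gap (see e.g., \cite{lj}). The real issue is to exclude that $v_k$ stays bounded away from zero (Lemma \ref{le:inf}).

For this we borrow the opening move of Keerthi and Gilbert \cite{kg}: the iterates would converge, and only the pairs selected infinitely often would matter. The next step is, to our knowledge, new. Among those pairs we look at a single one, $(i,j)$, for which the limit of $h_i$ is largest. From some point on $i$ is never lowered, so it is always available in step 1, and this prevents $j$ from being raised. A variable which moves infinitely often, always in the same direction, never reaches the bound it is heading for. Hence $(i,j)$ remains violating forever, contrary to \eqref{eq:after}.

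Compared with \cite{cma}, these few lines replace the lemma on shifted sub-sequences, the six auxiliary claims on blocks of $N(N-1)$ iterations, the reordering of the indices and the two counters. Compared with \cite{ld}, there is no division into clipped and unclipped steps, no combinatorial lemma on runs of clipped steps, and no passage to the limit in the optimality conditions.

\section{Concluding remarks}\label{sec:conclusion}

We gave an elementary proof of the global convergence of the second-order SMO-type algorithm for sparse binary KLR, in which the bound constraints are dealt with by following one pair of variables. Since the largest violation at $\al^k$ is at most a constant times $v_k$ (see \eqref{eq:factor}), Lemma \ref{le:inf} also shows that a stopping test with any positive tolerance on the violation is met after finitely many iterations.

The argument does not require the variables to share the same bounds, so it also applies when each class has its own value of $C$. On the other hand, it gives no convergence rate. It also relies on the exact maximization in step 1, and therefore does not cover all the other selection rules studied in \cite{kg,chen}.

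\appendix

\section{Convergence analysis}\label{app:proof}

Let $\{\al^k\}$ be an infinite sequence produced by SMO Algorithm. The first lemma contains the core of the argument.

\begin{lemma}\label{le:inf}
The violations of the selected pairs satisfy $\inf_k v_k=0$.
\end{lemma}

\noindent\textit{Proof}
Suppose that $v_k\ge\varepsilon>0$ for all $k$, and let $\tau=\min\{1,\varepsilon/(LC)\}$. The steplength $\tau t_k$ is feasible, and $L\tau t_k\le\varepsilon$. Since $\phi_k'(0)=-v_k$ and $\phi_k''\le L$ by \eqref{eq:q},
\[
f(\al^{k+1})\le\phi_k(\tau t_k)\le f(\al^k)-\varepsilon\tau t_k+\frac L2(\tau t_k)^2\le f(\al^k)-\frac{\varepsilon\tau}{2}\,t_k .
\]
As $f$ is bounded below on $\mathcal F$, we get $\sum_kt_k<\infty$. Hence $\{\al^k\}$ converges in $\mathcal F$, and each $h_s(\al^k)$ has a limit $\bar h_s$.

Let $P$ be the nonempty set of ordered pairs that are selected infinitely often. Every $(r,s)\in P$ satisfies $\bar h_r\ge\bar h_s+\varepsilon$. Choose $(i,j)\in P$ with $\bar h_i$ as large as possible. After discarding finitely many iterations, we may assume that for all $k$
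\[
(i_k,j_k)\in P\qquad\text{and}\qquad h_i(\al^k)>h_j(\al^k).
\]
\begin{itemize}
\item[(i)] \emph{The index $i$ is never lowered}, because a pair $(r,i)\in P$ would have $\bar h_r>\bar h_i$. So $y_i\alpha_i^k$ never decreases and increases infinitely often. It is therefore never at its upper bound, that is, $i\in\Iup(\al^k)$ for all $k$.
\item[(ii)] \emph{The index $j$ is never raised}, because step 1 cannot choose $j$ when $i\in\Iup(\al^k)$ and $h_i(\al^k)>h_j(\al^k)$. So $y_j\alpha_j^k$ never increases and decreases infinitely often. It is therefore never at its lower bound, that is, $j\in\Ilow(\al^k)$ for all $k$.
\end{itemize}
Thus $(i,j)$ is violating at every iterate. This contradicts \eqref{eq:after} at any iteration which selects $(i,j)$.
\qed

\medskip
The second lemma bounds the optimality gap in terms of $v_k$.

\begin{lemma}\label{le:gap}
Let $\kappa=\sqrt{LC/8}$. Then $f(\al^k)-f(\al^*)\le NC\kappa\,v_k$ for every $k$.
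\end{lemma}

\noindent\textit{Proof}
Write $(i,j)=(i_k,j_k)$ and omit the argument $\al^k$. Steps 1 and 2 give, respectively,
\begin{equation}\label{eq:factor}
v_{is}\ge0\quad\forall s\in\Iup\qquad\text{and}\qquad v_{is}\le\kappa v_k\quad\forall s\in\Ilow.
\end{equation}
Indeed, if $s\in\Ilow$ and $v_{is}>0$, then $v_{is}^2\le(q_{is}/q_{ij})\,v_k^2\le\kappa^2v_k^2$ by the choice of $j$ and \eqref{eq:q}.

Let $u_s=y_s(\alpha^k_s-\alpha^*_s)$, so that $\sum_su_s=0$ and $|u_s|\le C$. By convexity,
\[
f(\al^k)-f(\al^*)\le\nabla f(\al^k)^\top(\al^k-\al^*)=-\sum_{s\in I}h_su_s=\sum_{s\in I}v_{is}u_s .
\]
Since $\al^*$ is feasible, $u_s<0$ implies $s\in\Iup$, and $u_s>0$ implies $s\in\Ilow$. By \eqref{eq:factor}, each of the $N$ terms of the last sum is then at most $C\kappa v_k$.
\qed

\medskip
It remains to combine the two lemmas. For convenience, we repeat the statement.

\medskip
\noindent\textbf{Proposition \ref{pr:main}.} \textit{Let $K$ be positive semidefinite. Every infinite sequence $\{\al^k\}$ produced by SMO Algorithm, from any feasible starting point, converges to the unique optimal solution $\al^*$ of \eqref{eq:P}.}

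\medskip
\noindent\textit{Proof}
The sequence $\{f(\al^k)\}$ is decreasing, and by Lemmas \ref{le:inf} and \ref{le:gap} its infimum is $f(\al^*)$. Every limit point of $\{\al^k\}$ is therefore optimal, and so equals $\al^*$. Since $\mathcal F$ is compact, $\al^k\to\al^*$.
\qed

\end{document}
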